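# Tight Competitive Ratio for Index-Based Randomized Policies for Age of Information in the Multi-Source M/G/1 Queuing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sources that generate updates as Poisson processes and share a non-preemptive channel, with transmission delays that have finite second moments. Each source has a target for its average age of information. Saurav (2022) proposed picking sources at random in proportion to a per-source index, and claimed that all feasible targets are then met within a factor of 3. We show that this policy has unbounded competitive ratio, and determine how far its design can be improved. Among all index rules that do not depend on the unit of time, with random pauses allowed, the best ratio is exactly the value $c^\star$ of a single-source vacation problem, where $3.188<c^\star<3.195$. Thus no such rule is 3-competitive. A randomized policy that couples the sources through one shared number is 3-competitive, and its rates depend only on the means and the targets. For comparable delays, such as a common deterministic or exponential delay, the best worst-case ratio of stationary randomized policies is exactly $1+\sqrt2$. For general delays it lies between $2.45$ and $3$.

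## I. Introduction

Remote monitoring and control require fresh updates from many sources over a shared channel. Stationary randomized policies are attractive for this purpose, since they pick sources with fixed probabilities and keep no state. In this paper, we ask how much freshness this simplicity must cost.

In particular, we consider the multi-source M/G/1 model of [1], where each source $\ell$ has a target $\alpha_\ell$ for its average age of information (AAoI). The policy $\pi_R$ of [1] computes an index for each source from that source's own parameters, and picks sources in proportion to their indices. Theorem 1 of [1] claims that $\pi_R$ achieves $3\boldsymbol\alpha$ whenever some online policy achieves $\boldsymbol\alpha$. That paper also suggests that better lower bounds on waiting times would reduce this factor. Our results are as follows.

1. The competitive ratio of $\pi_R$ is unbounded, already for two sources with deterministic delays (Theorem 1).
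2. Changing the index and adding random pauses cannot restore the factor 3. The best ratio among indices that do not depend on the unit of time is a constant $c^\star\approx3.19$, and an explicit index attains it (Theorem 2, the main result).
3. Coupling the sources does restore the factor 3, for all delays with finite second moments (Theorem 3).
4. No stationary randomized policy has worst-case ratio below $1+\sqrt2$, even for identical sources. This is tight when delays are comparable in the sense of (5) below. With unequal delays, the lower bound rises to $2.45$ (Theorem 4).

In prior work, Kadota and Modiano [2] proved a factor of 4 for randomized policies in a slotted model with Bernoulli arrivals. The extension to renewal arrivals in [3] gives the same factor in that case. A factor of 4 for Poisson arrivals and general delays is stated in [4], but our first example applies to it too (Remark 2). For slotted generate-at-will sources with mixed update sizes, [5] proves a factor below 3 for randomized policies that may interrupt an update.

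The closest precedent for Theorem 3 is the 3-approximation of Kenyon and Schabanel [6] for data broadcast, which also accounts for waiting behind long messages. There, lengths are deterministic and messages are always available. That pausing can reduce age is known from [7].

Our lower bounds use the threshold policy of [8]. The new element behind $c^\star$ is that an online policy can begin long transmissions just after it has served a fresh packet of an urgent source. A randomized policy cannot time its transmissions in this way.

The rest of this paper is organised as follows. Section II gives the model, and Section III gives necessary conditions on feasible targets. Section IV treats index rules, Section V treats general randomized policies, and Section VI treats weighted sums. All lemmas are proved in the appendices.

## II. System Model

There are $N$ sources. Source $\ell$ generates packets as a Poisson process with mean inter-generation time $\mu_\ell\in(0,\infty)$. Its transmission delays are positive and i.i.d. with distribution $\mathcal D_\ell$, mean $\gamma_\ell$ and second moment $s_\ell<\infty$. All these processes are independent.

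A *policy* decides causally which packet to transmit whenever the channel is free. It may idle, but it may not preempt. Scheduling a source that has no new packet occupies the channel for a delay drawn from $\mathcal D_\ell$, as in [1].

The age $\Delta_\ell(t)$ is the time since the generation of the freshest received packet of source $\ell$, with $\Delta_\ell(0)=0$. The AAoI under policy $\pi$ is
$$A_\ell(\pi)=\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H\Delta_\ell(t)\,dt .$$
In [1], the expectation is taken after the limit. The two definitions agree for the randomized policies below, which are regenerative.

**Definition 1.** The *capacity region* $\mathcal C$ is the set of $\boldsymbol\alpha\in\mathbb R^N$ for which some policy has $A_\ell\le\alpha_\ell$ for all $\ell$. The *competitive ratio* of a rule for choosing a policy is the supremum of $\max_\ell A_\ell/\alpha_\ell$ over all systems and all $\boldsymbol\alpha\in\mathcal C$.

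**Definition 2.** Let $\mathbf f>0$ have load $\rho=\sum_\ell f_\ell\gamma_\ell\le1$, and let $F=\sum_\ell f_\ell$. Whenever the channel becomes free, the *(stationary) randomized policy* $\pi(\mathbf f)$ pauses for an exponential time with mean $(1-\rho)/F$. It then picks source $\ell$ with probability $f_\ell/F$ and transmits its latest packet.

Thus source $\ell$ is picked at rate $f_\ell$. The policies of [1] have $\rho=1$, so they do not pause.

**Definition 3.** An *index rule* uses $\pi(\mathbf f)$ with $f_\ell=\kappa\,I(\mu_\ell,\mathcal D_\ell,\alpha_\ell)$. Here $I>0$ does not depend on the unit of time: multiplying $\mu$, $\alpha$ and the delay by $\lambda$ divides $I$ by $\lambda$. The common factor $\kappa$ may depend arbitrarily on the entire system.

The policy $\pi_R$ is the index rule with $\rho=1$ and $1/I=(\alpha-\gamma)+\sqrt{(\alpha-\gamma)^2-\mu^2/2}$.

## III. Capacity Region $\mathcal C$

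We first describe the channel as seen by one source. Take a unit-rate Poisson process with an additional point at time 0, and let $x(t)$ be the time since its latest point.

**Definition 4.** A *vacation rule* with horizon $H$ places finitely many disjoint intervals $[b,b+L)\subseteq[0,H]$, called vacations. It acts causally, may use independent randomness, and fixes $L$ at time $b$. Let $k(t)=t-b$ during a vacation and $k(t)=0$ otherwise, and let
$$y(t)=x(t-k(t))+k(t).$$
The set $\mathcal V$ consists of the finite limits $(a,R)$ of $\frac1H\big(\mathbb E\int_0^Hy,\ \mathbb E\int_0^Hk\big)$ along sequences of rules with $H\to\infty$.

Here $y$ is the age of a source that is served instantly, except during vacations. Since $y\ge x$ and $y\ge k$, we have $a\ge\max\{1,R\}$ on $\mathcal V$. Define $\tau(\alpha,\mu)=\alpha+\sqrt{\alpha^2-\mu^2}$, and
$$c^\star=\sup\left\{\frac{1+\tau(\alpha,1)+R}{\alpha}\ :\ (a,R)\in\mathcal V,\ \alpha>a\right\}.\tag{1}$$

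**Lemma 1.** *Every $(a,R)\in\mathcal V$ satisfies $a\ge0.9R+0.525$. Moreover, $3.188<c^\star\le115/36<3.195$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *For every $\boldsymbol\alpha\in\mathcal C$, there exist $T_1,\dots,T_N\in(0,\infty)$ such that, with $R=\sum_n s_n/(2T_n)$, the following hold for every source $\ell$ and every set $\mathcal S$ of sources.*

- (C1) $\sum_n\gamma_n/T_n\le1$.
- (C2) $\alpha_\ell-\gamma_\ell\ge\theta\mu_\ell+(1-\theta^2)T_\ell/2$ for all $\theta\in[0,1]$.
- (C3) $2\alpha_\ell\ge R+T_\ell/2+0.63\mu_\ell$.
- (C4) $\sum_{n\in\mathcal S}\gamma_n(\alpha_n-R)\ge\frac12\big(\sum_{n\in\mathcal S}\gamma_n\big)^2$.
- (C5) $(a,R/\mu_\ell)\in\mathcal V$ for some $a<\alpha_\ell/\mu_\ell$.
- (C6) $\alpha_\ell\ge0.9R+0.525\mu_\ell$.

*Proof:* See Appendix B. ∎

Taking $\theta=1$ in (C2), and $\theta=\mu_\ell/T_\ell$ when $T_\ell>\mu_\ell$, gives
$$\mu_\ell\le\alpha_\ell-\gamma_\ell,\qquad T_\ell\le\tau(\alpha_\ell-\gamma_\ell,\mu_\ell)\le\tau(\alpha_\ell,\mu_\ell).\tag{2}$$

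**Remark 1.** Under a policy that achieves $\boldsymbol\alpha$, $1/T_\ell$ is the transmission rate of source $\ell$, and $R$ is the mean residual transmission time. Condition (C1) appears in [1]. Condition (C2) is the age–rate trade-off of the threshold policy of [8], which we prove in the form needed here. Condition (C4) adapts the scheduling inequalities of [9], [10].

Our lower bounds need a converse, namely that a large class of sources can attain (C2) while using almost all the slots offered to it.

**Definition 5.** A *supply of rate $\nu>0$* for a class of sources is a random sequence of disjoint transmission slots, independent of that class's packet generation, with the following property. For each $\nu'<\nu$, the probability that a time window of length $u$ contains fewer than $\nu'u$ complete slots is $O(u^{-3})$, uniformly over windows.

**Lemma 3.** *Fix $q,\chi\in(0,1)$. Let $\lfloor q\nu T\rfloor$ sources, each with $\mu=\chi T$, share a supply of rate $\nu$. The slots can be assigned causally so that each source has AAoI at most $(1+\chi^2)T/2+o(T)$ as $T\to\infty$. The error term depends only on $q,\chi,\nu$ and the constants in Definition 5.*

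*Proof:* See Appendix C. ∎

## IV. Index-Based Randomized Policies

The following formula is a continuous-time counterpart of those in [2], [3].

**Lemma 4.** *With $R(\mathbf f)=\frac12\sum_nf_ns_n$,*
$$A_\ell(\pi(\mathbf f))=\mu_\ell+\frac1{f_\ell}+R(\mathbf f).\tag{3}$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *The competitive ratio of $\pi_R$ is unbounded, even for two sources with deterministic delays. The same holds for the weighted sum version in [1, Theorem 2].*

*Proof:* Take $\mu_1=\mu_2=1$, with delays $\epsilon\le1/2$ and $L\ge2$. By (3), the rates $\mathbf f=(1,L^{-2})$ show that $\boldsymbol\alpha=(3,L^2+2)\in\mathcal C$.

Fix $L$ and let $\epsilon\to0$. The probability $p_2$ with which $\pi_R$ picks source 2 stays bounded away from zero. Hence
$$A_1(\pi_R)\ge\frac{p_1\epsilon^2+p_2L^2}{2(p_1\epsilon+p_2L)}\longrightarrow\frac L2 ,$$
and the competitive ratio is at least $L/6$ for every $L$.

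For the weights $(1,L^{-2})$, the optimal cost is at most 5. In this case, [1] takes $p_\ell\propto1/T_\ell$, where $\mathbf T$ minimizes $\sum_\ell w_\ell(T_\ell+1/(2T_\ell))$ subject to $\epsilon/T_1+L/T_2\le1$. The minimizer has $T_1\ge1/\sqrt2$. Also, $T_2$ is bounded as $\epsilon\to0$, because $(1,L^2)$ is feasible. So $p_2$ is again bounded away from zero, and the ratio is at least $L/10$. ∎

**Remark 2.** Appendix D of [1] bounds a packet's waiting time by the interval between picks that contains its generation time. It then uses the mean of a typical interval, although this interval is length-biased.

The example also contradicts Theorem 1 in the arXiv version of [4], taken with zero transmission costs. That policy marks packets with probabilities $m_1\le1$ and $m_2=(1-\epsilon m_1)/L$. It picks sources in proportion to these probabilities without pausing, so the same limit applies.

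The main result of this paper is as follows.

**Theorem 2.** *Every index rule has competitive ratio at least $c^\star$, even on systems with deterministic delays. The index rule $f_\ell=1/\tau(\alpha_\ell,\mu_\ell)$ has competitive ratio exactly $c^\star$.*

*Proof:* For the upper bound, (2) gives $f_\ell\le1/T_\ell$. Hence the load is at most 1 by (C1), and $R(\mathbf f)\le R$. By (3), (C5) and (1),
$$A_\ell\le\mu_\ell+\tau(\alpha_\ell,\mu_\ell)+R\le c^\star\alpha_\ell .$$

For the lower bound, we build a system whose sources differ only in their time scale, which forces their relative rates under any index rule. Fix $(a,R)\in\mathcal V$, $\alpha>a$ and $0<\eta<\alpha-a$. Write $\tau=\tau(\alpha,1)$, so that $\tau>\max\{1,R\}$. Fix $q<1$ with $q^2\tau>\max\{1,R\}$.

*Step 1: repeat a vacation rule.* Let source 0 generate packets at unit rate. Choose a vacation rule with a large horizon $H$ whose averages are close to $(a,R)$. Run independent copies of it on consecutive frames of length $H$. Each copy observes the packets of source 0 in its frame, and pretends that a packet was generated at the start of the frame.

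The true value of $y$ differs from the pretended value only on an initial part of the frame, of length $\sigma$ say. The difference there is the value of $x$ at the start of the frame, which has mean at most 1 and is independent of $\sigma$. The pretended $y$ has integral at least $\sigma^2/2$, so $\mathbb E\sigma=O(\sqrt H)$. Hence the average of $y$ changes by only $O(H^{-1/2})$.

*Step 2: partition time into blocks.* Divide each frame into cells of a small length $\delta$. Shrink each vacation to the union of the cells that it contains, and make each remaining cell a separate vacation. Call the resulting vacations *blocks*. The length of each block is known when it begins.

Shrinking does not increase $y$ on the part that is kept, and it reduces the average of $k$ by at most $2\delta$. On a remaining cell, the new $y$ exceeds $x$ only if a packet is generated in that cell. The excess is then at most $\delta$ plus the value of $x$ at the start of the cell. This adds at most $\delta(1+\delta)$ to the average of $y$.

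Let $\nu_j$ be the mean number of blocks of length $j\delta$ per unit time. For suitable $H$ and $\delta$, which we now fix, the average of $y$ is at most $a+\eta$, and
$$\sum_j\nu_j\,j\delta=1,\qquad\frac12\sum_j\nu_j(j\delta)^2\ge R-\eta.\tag{4}$$

*Step 3: the system.* Give source 0 the target $\alpha$ and a deterministic delay $\epsilon<\min\{\delta,\alpha-a-\eta\}$. For each $j$ with $\nu_j>0$, let $\lambda_j=(j\delta-\epsilon)/\epsilon$. Add a class of $\lfloor q^2\tau\nu_j\lambda_j\rfloor$ sources, each a copy of source 0 with time scaled by $\lambda_j$. These sources have mean inter-generation time $\lambda_j$, delay $j\delta-\epsilon$ and target $\lambda_j\alpha$.

To see that the targets are feasible, let source 0 transmit at the start of every block. Then $\Delta_0(t)=y(t-\epsilon)+\epsilon$, so its AAoI is below $\alpha$.

Offer the rest of each block of length $j\delta$ to class $j$. The numbers of such blocks in different frames are bounded and i.i.d. By Hoeffding's inequality, they form a supply of rate $\nu_j$, with constants independent of $\epsilon$. Apply Lemma 3 with $T=q\tau\lambda_j$ and $\chi=1/(q\tau)$. As $\epsilon\to0$, each source of class $j$ gets AAoI at most
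$$\lambda_j\left(\frac{(q\tau)^2+1}{2q\tau}+o(1)\right)<\lambda_j\frac{\tau^2+1}{2\tau}=\lambda_j\alpha .$$

*Step 4: the index rule.* If the rule picks source 0 at rate $f_0$, it must pick each source of class $j$ at rate $f_0/\lambda_j$. Put $v=q^2\tau f_0$. Then class $j$ has total rate $v(\nu_j-o(1))$. By (4), the load constraint forces $v\le1+o(1)$. By (3) and (4),
$$A_0\ge1+\frac{q^2\tau}{v}+v\,(R-\eta-o(1)).$$
Since $q^2\tau>R$, the right side is decreasing on $0<v\le1$. Therefore
$$A_0\ge1+q^2\tau+R-\eta-o(1).$$
Let $\epsilon\to0$, $q\to1$ and $\eta\to0$, and divide by $\alpha$. Taking the supremum in (1) completes the proof. ∎

## V. General Randomized Policies

By (3), all sources pay the same term $R(\mathbf f)$. The next rule sets aside a common allowance $\zeta$ for this term.

**Algorithm 1 (coupled rule).**

1. Set $\beta_\ell=3\alpha_\ell-\mu_\ell$ for each source $\ell$.
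2. Find the largest $\zeta\in[0,\frac12\min_\ell\beta_\ell]$ such that $\sum_\ell\gamma_\ell/(\beta_\ell-\zeta)\le1$.
3. Use $\pi(\mathbf f)$ with $f_\ell=1/(\beta_\ell-\zeta)$.

**Lemma 5.** *Let $\boldsymbol\alpha\in\mathcal C$, take $T_\ell$ and $R$ from Lemma 2, and let $\zeta_0=1.15R$. Then, for every $\ell$,*
$$\zeta_0\le\frac{\beta_\ell}2,\qquad\beta_\ell-\zeta_0\ge\frac{T_\ell}{1.15},\qquad\text{and}\qquad\sum_n\frac{\gamma_n}{\beta_n-\zeta_0}\le1 .$$

*Proof:* See Appendix D. ∎

**Theorem 3.** *For all delay distributions with finite second moments, Algorithm 1 is well defined on $\mathcal C$ and has competitive ratio at most 3.*

*Proof:* By Lemma 5, $\zeta$ exists and $\zeta\ge\zeta_0>0$. Since $u(\beta_n-u)$ increases on $[0,\beta_n/2]$,
$$\frac{R(\mathbf f)}{\zeta}=\sum_n\frac{s_n}{2\zeta(\beta_n-\zeta)}\le\sum_n\frac{s_n}{2\zeta_0(\beta_n-\zeta_0)}\le\frac{1.15R}{\zeta_0}=1 .$$
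Hence (3) gives $A_\ell\le\mu_\ell+(\beta_\ell-\zeta)+\zeta=3\alpha_\ell$. ∎

We next bound what any choice of $\mathbf f$ can achieve. Call the delays *comparable* if
$$\frac{s_n}{2\gamma_n}\le(1+\sqrt2)\,\gamma_\ell\quad\text{for all }n,\ell.\tag{5}$$
This covers deterministic delays within a factor of 4.8 of each other, and exponential delays with means within a factor of 2.4.

**Theorem 4.**

1. *If the delays are comparable and $\boldsymbol\alpha\in\mathcal C$, the pause-free policy with $f_\ell\propto1/\tau(\alpha_\ell-\gamma_\ell,\mu_\ell)$ achieves $(1+\sqrt2)\boldsymbol\alpha$.*
2. *Let $\mathcal D$ have a finite exponential moment, and let $c<1+\sqrt2$. There is a system of identical sources with delay distribution $\mathcal D$, and an $\boldsymbol\alpha\in\mathcal C$, such that no $\pi(\mathbf f)$ achieves $c\boldsymbol\alpha$.*
3. *There is a system with deterministic delays, and an $\boldsymbol\alpha\in\mathcal C$, such that no $\pi(\mathbf f)$ achieves $2.45\boldsymbol\alpha$.*

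*Proof:* 1) Put $a_\ell=\alpha_\ell-\gamma_\ell$. By (C1) and (2), normalizing to $\rho=1$ gives $1/f_\ell\le\tau(a_\ell,\mu_\ell)$. Also, $R(\mathbf f)\le\max_ns_n/(2\gamma_n)\le(1+\sqrt2)\gamma_\ell$. Since $\mu_\ell+\sqrt{a_\ell^2-\mu_\ell^2}\le\sqrt2\,a_\ell$, the claim follows from (3).

2) Let $\gamma$ be the mean of $\mathcal D$. Back-to-back transmissions form a supply of rate $1/\gamma$. Indeed, the residual delay at the start of a window has a uniformly exponential tail, and Chernoff's bound applies to the subsequent delays.

Take $N=\lfloor qT/\gamma\rfloor$ sources with $\mu=\chi T$. By Lemma 3, a common target $(1+\chi^2)T/2+o(T)$ is feasible. Under any $\pi(\mathbf f)$, some source has $1/f_\ell\ge N\gamma$. By (3), its ratio is at least
$$\frac{2(\chi+q)}{1+\chi^2}-o(1).$$
For $\chi=\sqrt2-1$ and $q\to1$, this approaches $1+\sqrt2$.

3) Use frames of length 1. In each frame, serve in a fixed order $n$ *short* sources, each with $\mu=1/n$ and delay $0.15/n$. Their AAoI is $1/2+1.15/n$. Offer the rest of the frame to $\lfloor0.9999\,T\rfloor$ *long* sources, each with $\mu=0.4T$ and delay $0.85$. By Lemma 3, their AAoI is at most $0.58T+o(T)$. Take these values as the targets, with $n$ and $T$ large.

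Suppose that $\pi(\mathbf f)$ achieves $2.45\boldsymbol\alpha$. By (3), each long source has $1/f_\ell\le1.021T+o(T)$, so their total rate exceeds $0.979$. Hence $R(\mathbf f)>0.353$, and the short sources have total load below $0.16785$. Some short source then has $1/f_\ell>0.15/0.16785>0.893$. Its AAoI exceeds $1.246$, whereas $2.45(1/2+1.15/n)\to1.225$. This is a contradiction. ∎

## VI. Weighted Sum Expected AAoI Minimization

Given weights $\mathbf w\ge0$, (3) shows that minimizing $\sum_\ell w_\ell A_\ell(\pi(\mathbf f))$ over $\mathbf f$ is a convex program. Its data now include the second moments $s_\ell$.

**Corollary 1.** *The worst-case ratio of the best randomized policy's weighted sum AAoI to the online optimum lies in $[2.45,3]$. Over systems with comparable delays, it equals $1+\sqrt2$.*

*Proof:* For the upper bounds, apply Theorems 3 and 4 to the AAoI vector of a nearly optimal policy.

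For the lower bounds, note that the set of vectors achieved by randomized policies is closed, convex and upward closed, by (3). If it excludes $c\boldsymbol\alpha$, a separating hyperplane gives $\mathbf w\ge0$ with $\sum_\ell w_\ell A_\ell(\pi(\mathbf f))>c\sum_\ell w_\ell\alpha_\ell$ for all $\mathbf f$. Now apply part 3 of Theorem 4, and part 2 with deterministic $\mathcal D$. ∎

## VII. Conclusion

In this paper, we determined the limit of the index-based design of [1]. Its best competitive ratio is $c^\star\approx3.19$, while coupling the sources recovers the factor 3. For comparable delays, the exact limit of stationary randomized policies is $1+\sqrt2$, so no lower bound on waiting times can yield a smaller guarantee for them. We have not determined their exact limit for general delays, which lies between $2.45$ and $3$.

## Appendix A: Proof of Lemma 1

### A. The linear inequality

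Let $D(x)=1.9(\frac14-x)^+$ and $h(x)=x-D(x)$. The generator $\mathcal G$ of the process $x(t)$ gives
$$\mathcal Gh(x)=h'(x)+h(0)-h(x)=0.525-x+D(x)-D'(x).$$
Hence $W=y-0.9k-0.525+\mathcal Gh(x)$ is nonnegative outside vacations.

Consider a vacation of length $L$ that starts in state $x$. By Dynkin's formula, the conditional mean of $\int W$ over this vacation is $D(x)-\psi(x,L)-\omega(x,L)$, where
$$\psi(x,L)=(0.525-x)L-\frac{L^2}{20}-(1-x)(1-e^{-L}),$$
$$\omega(x,L)=e^{-L}D(x+L)+\int_0^LD(u)e^{-u}\,du .$$
We show that $\psi+\omega\le D(x)$.

*Case $L\le1/4$.* Here
$$\psi=-0.475L+(1-x)(L-1+e^{-L})-\frac{L^2}{20}\le-0.475L+\frac{L^2}2,$$
and $\omega\le D(x)+0.475L-0.95L^2$. Adding the two proves the claim.

*Case $L\ge1/4$.* Here $\omega\le\int_0^\infty D<0.06$. Since $\psi$ is affine and decreasing in $x$, it suffices to show that $\psi(0,L)\le0.415$ and $\psi(\frac14,L)\le-0.06$.

- For $L\le4$, convexity gives $e^{-L}\le1-0.245L$. So $\psi(0,L)\le0.28L-L^2/20\le0.392$.
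- For $L\ge4$, $\psi(0,L)\le5(0.525)^2-1+e^{-4}<0.397$.
- For $\frac14\le L\le1$, the bound $1-e^{-L}\ge L-L^2/2$ gives $\psi(\frac14,L)\le-0.475L+0.325L^2<-0.09$.
- For $L\ge1$, $\psi(\frac14,L)\le5(0.275)^2-0.75(1-e^{-1})<-0.09$.

Thus $\mathbb E\int_0^HW\ge0$. Since $\mathbb E\int_0^H\mathcal Gh=\mathbb Eh(x(H))-h(0)=O(1)$, dividing by $H$ gives $a\ge0.9R+0.525$.

### B. The bounds on $c^\star$

Put $u=1/\alpha$. By the inequality just proved and the Cauchy–Schwarz inequality, the ratio in (1) is at most
$$\frac{19}9+\frac5{12}u+\sqrt{1-u^2}\le\frac{19}9+\frac{13}{12}=\frac{115}{36}.$$

For the lower bound, start a vacation of length $L$ at every Poisson point that falls outside a vacation, truncating at $H$. A cycle has mean length $L+1$. The area under $y$ during the vacation is $L^2/2$. After it, $y$ starts from a value with mean $1-e^{-L}$ and grows for an independent unit exponential time. By the renewal reward theorem,
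$$(a,R)=\left(\frac{L^2/2+2-e^{-L}}{L+1},\ \frac{L^2}{2(L+1)}\right)\in\mathcal V .$$
For $L=5.5$, we get $a<2.634$ and $R>2.3269$. With $\alpha=2.634$, the ratio in (1) exceeds $3.188$. ∎

## Appendix B: Proofs of Lemma 2 and Lemma 4

### A. Long-run averages, and (C1)

Fix a policy that achieves $\boldsymbol\alpha$. In the analysis, each delay is drawn when its transmission starts, and is part of the history from then on.

Let $K_\ell$ be the number of transmissions of source $\ell$ started in $[0,H]$. Let $d_{\max}$ be the longest delay among all transmissions started in $[0,H]$. By the elementary renewal theorem, $\mathbb EK_\ell=O(H)$. For every $c>0$, Wald's equation gives
$$\mathbb Ed_{\max}^2\le c^2+\sum_\ell\mathbb EK_\ell\;\mathbb E[d_\ell^2;\,d_\ell>c],\qquad d_\ell\sim\mathcal D_\ell .$$
Hence $\mathbb Ed_{\max}^2=o(H)$. Also $\Delta_\ell(H)^2\le2\int_0^H\Delta_\ell$, so $\mathbb E\Delta_\ell(H)^2=O(H)$. Therefore
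$$\mathbb E[\Delta_\ell(H)(1+d_{\max})]=o(H).\tag{6}$$

Let $z_\ell(t)\le\Delta_\ell(t)$ be the age of the freshest packet of source $\ell$ whose transmission has *started*. A transmission that lowers $z_\ell$ by $Y$ and has delay $d$ adds area $Yd$ between $\Delta_\ell$ and $z_\ell$. Here $d$ is independent of $Y$, and the drops up to time $H$ sum to $H-z_\ell(H)$. By (6),
$$\mathbb E\int_0^H\Delta_\ell=\mathbb E\int_0^Hz_\ell+\gamma_\ell H+o(H).\tag{7}$$

Choose a sequence $H\to\infty$ along which, for all $\ell$,
$$\frac1H\mathbb E\int_0^Hz_\ell\to\bar z_\ell\le\alpha_\ell-\gamma_\ell,\qquad\frac{\mathbb EK_\ell}H\to\frac1{T_\ell}.$$
Since $\int_0^Hz_\ell\ge H^2/(2(K_\ell+1))$, Jensen's inequality shows that $T_\ell<\infty$. The delays started by time $H$ sum to at most $H+d_{\max}$, so Wald's equation gives (C1).

Let $r(t)$ be the remaining time of the transmission in progress at $t$, or 0 if there is none. Each complete transmission contributes $d^2/2$ to $\int r$. Hence $\frac1H\mathbb E\int_0^Hr\to R$.

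Finally, for each $H$, modify the policy after time $H$. Once the channel is free, it serves the sources in turn, each time waiting for a new packet. For $t\le H$, let $S_\ell(t)$ be the start of the first transmission of a packet of source $\ell$ generated after $t$. Let $g_\ell(t)$ be that packet's generation time.

Both $\int_0^Hz_\ell$ and $\int_0^H(\min\{S_\ell(t),H\}-t)\,dt$ equal the area of $\{(t,u):0\le t<u<S_\ell(t),\ u\le H\}$. Moreover, $S_\ell(t)>H$ only if $t\ge H-z_\ell(H)$. The conditional mean of $S_\ell(t)-H$ is then at most $d_{\max}+O(1)$. So (6) gives
$$\frac1H\int_0^H\mathbb E[S_\ell(t)-t]\,dt\to\bar z_\ell.\tag{8}$$

### B. Proof of (C2)

Drop the subscript $\ell$, and scale time so that $\mu=1$. Let $x(t)\le z(t)$ be the age of the latest generated packet. For $J\ge1$, define
$$G(u)=\int_0^u\max\{J-v,1\}\,dv,\qquad P=G(J-1)=\frac{J^2-1}2,$$
$$h(x,z)=\min\{G(z),\,P+G(x)\}.$$
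Since $G(x)\le h\le P+G(x)$, starting a transmission lowers $h$ by at most $P$.

Between starts, $h$ has drift $\dot h+\min\{G(z),P\}-h$, where $\dot h$ is the derivative of a branch that attains the minimum. We claim that $z$ plus this drift is at least $J$.

- On the first branch, the sum equals $J$, both for $z\le J-1$ and for $z>J-1$.
- The second branch requires $z\ge J-1+G(x)$. The sum is then $z+G'(x)-G(x)\ge J$.

As $\mathbb Eh$ is bounded, Dynkin's formula gives $\bar z+P/T\ge J$. If $T<1$, taking $J=1$ gives $\bar z\ge1\ge\theta+(1-\theta^2)T/2$. Otherwise, taking $J=T$ gives
$$\bar z\ge\frac{T^2+1}{2T}=\theta+\frac{(1-\theta^2)T}2+\frac{(1-\theta T)^2}{2T}.$$

### C. Proof of (C3)

Fix a source and a time $t$, and let $t'=t+r(t)$. Let $\xi$ be the age at $t'$ of the latest packet generated in $(t,t']$, with $\xi=\infty$ if there is none. Packet generation after $t$ is independent of $t'$. Hence $\mathbb P(\xi>u)\ge e^{-u/\mu}$, and
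$$\mathbb E\min\{\mu,\xi\}\ge(1-e^{-1})\mu>0.63\mu .$$

Condition on the history up to $t'$. Let $U=S(t)-t'\ge0$, and let $X$ be the time from $t'$ to the next packet generation. Optional stopping gives $\mathbb E\min\{U,X\}=\mu\,\mathbb P(X\le U)$. If $U<X$, the packet sent at $S(t)$ was generated in $(t,t']$, so its waiting time $S(t)-g(t)$ is at least $\xi$. Therefore the conditional mean of $U+S(t)-g(t)$ is at least $\min\{\mu,\xi\}$. Removing the conditioning,
$$2\,\mathbb E[S(t)-t]\ge\mathbb Er(t)+\mathbb E[g(t)-t]+0.63\mu .$$

The generation times of the packets started by time $H$ divide $[0,H]$ into at most $K+1$ intervals. For each $t$, $g(t)$ is at least the right endpoint of the interval containing $t$. Hence $\int_0^H(g(t)-t)\,dt\ge H^2/(2(K+1))$. Averaging over $t$, and using Jensen's inequality and (8), gives (C3).

### D. Proof of (C4)

The interval from $t+r(t)$ to $S_\ell(t)$ contains the transmission that starts at $S_n(t)$ whenever $S_n(t)<S_\ell(t)$. This event is decided before that transmission's delay is drawn. Therefore
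$$\mathbb E[S_\ell(t)-t-r(t)]\ge\sum_{n\in\mathcal S\setminus\{\ell\}}\gamma_n\,\mathbb P(S_n(t)<S_\ell(t)).$$
Multiply by $\gamma_\ell$, sum over $\ell\in\mathcal S$, and average over $t$. By (8),
$$\sum_{\ell\in\mathcal S}\gamma_\ell(\bar z_\ell-R)\ge\sum_{n,\ell\in\mathcal S,\ n<\ell}\gamma_n\gamma_\ell .$$
Since $\alpha_\ell\ge\bar z_\ell+\gamma_\ell$, (C4) follows.

### E. Proof of (C5) and (C6)

Scale time so that $\mu_\ell=1$. Regard all transmissions, truncated at $H$, as vacations. The delays and the other sources provide the independent randomness. Then $y\le z_\ell$, and $\mathbb E\int k$ differs from $\mathbb E\int r$ by at most $\mathbb Ed_{\max}^2=o(H)$. A further subsequence gives $(a,R)\in\mathcal V$ with $a\le\bar z_\ell<\alpha_\ell$. This is (C5), and Lemma 1 then gives (C6). ∎

### F. Proof of Lemma 4

The picks of source $\ell$ form a renewal process that is independent of packet generation. Its gaps have mean $1/f_\ell$ and finite variance. Hence the AAoI is finite, and the average of $z_\ell$ is $\mu_\ell$ plus the average time since the last pick. The latter equals the average time until the next pick.

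Pauses are memoryless. So from any instant at which the channel is free, the mean time until the next pick of source $\ell$ is $1/f_\ell-\gamma_\ell$. The average time until the channel is free is $R(\mathbf f)$. Thus $\bar z_\ell=\mu_\ell+R(\mathbf f)+1/f_\ell-\gamma_\ell$, and (7) gives (3). ∎

## Appendix C: Proof of Lemma 3

Let $M=\lfloor q\nu T\rfloor$. Choose an integer $n$ and a number $q'$ with $q<q'<1-1/n$. A scheduled source always sends its latest packet.

Reserve every $n$-th slot, and assign the reserved slots in round-robin order. For $u\ge2nM/\nu$, a window of length $u$ contains a reserved slot of every source, except with probability $O(u^{-3})$. The packet sent in such a slot has age with second moment at most $2\mu^2$. Hence, however the other slots are used,
$$\sup_t\mathbb E\Delta_\ell(t)^2=O(T^2).\tag{9}$$

Following [8], each source *marks* a new packet if at least $T-\mu$ has elapsed since its previous mark. The marks of different sources form independent renewal processes, with gaps of mean $T$ and variance $\mu^2$. The mean time since the last mark therefore tends to $(T^2+\mu^2)/(2T)=(1+\chi^2)T/2$.

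Divide time into epochs of length $\sqrt T$. Assign the unreserved slots that start in an epoch, one each, to the sources that marked a packet in the previous epoch. Assign any remaining slots arbitrarily. The epoch *fails* if these sources have not all been served by its end.

Fix a source $\ell$, and condition on all its marks. For large $T$, each source marks at most once per epoch. By Blackwell's theorem, each other source does so in a late epoch with probability tending to $1/\sqrt T$. Chebyshev's inequality then shows that the total number of marks exceeds $q'\nu\sqrt T$ with probability $O(T^{-1/2})$.

By Definition 5, an epoch contains fewer than $q'\nu\sqrt T$ complete unreserved slots with probability $O(T^{-3/2})$. So each late epoch fails with conditional probability $O(T^{-1/2})$.

At time $t$, let $t_0$ be the last mark of source $\ell$ before $t-2\sqrt T$. Unless the epoch after the one containing $t_0$ fails, $\Delta_\ell(t)\le t-t_0$. By (9) and the Cauchy–Schwarz inequality,
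$$\limsup_{t\to\infty}\mathbb E\Delta_\ell(t)\le\frac{(1+\chi^2)T}2+2\sqrt T+O(T^{3/4}).\qquad∎$$

## Appendix D: Proof of Lemma 5

Throughout, we use (C2) with its left side increased to $\alpha_\ell$. By (C6),
$$1.15R\le1.28\alpha_\ell-0.67\mu_\ell\le\beta_\ell/2,$$
which is the first claim. Adding $1.15\times$(C3) to $0.7\times$(C2) with $\theta=0.395$ gives
$$3\alpha_\ell\ge\mu_\ell+1.15R+0.87\,T_\ell .$$
This proves the second claim, because $0.87>1/1.15$.

For the third claim, scale time so that $R=1$. Applying (C4) to single sources gives $\alpha_\ell\ge1$. Define
$$m(\alpha)=\begin{cases}0.345-0.15\alpha,&1\le\alpha\le2,\\[2pt] \dfrac9{26\alpha}\left(\dfrac1\alpha-0.24\right)^+,&\alpha\ge2.\end{cases}$$
This function is continuous, nonincreasing and convex, and it vanishes for $\alpha\ge25/6$. Also,
$$\int_1^\infty m=0.12+\frac9{26}\left(0.26-0.24\ln\frac{25}{12}\right)<0.15 .$$
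We prove the two inequalities
$$\sum_\ell\gamma_\ell\,m(\alpha_\ell)\le\int_1^\infty m,\tag{10}$$
$$\frac1{3\alpha_\ell-\mu_\ell-1.15}\le\frac{0.85}{T_\ell}+m(\alpha_\ell).\tag{11}$$
Together with (C1), they bound the load by $0.85+0.15=1$, as required.

### A. Proof of (10)

For $v\ge1$, apply (C4) to $\mathcal S=\{\ell:\alpha_\ell<v\}$, and write $\Gamma=\sum_{\ell\in\mathcal S}\gamma_\ell$. Then
$$\sum_\ell\gamma_\ell(v-\alpha_\ell)^+\le(v-1)\Gamma-\frac{\Gamma^2}2\le\frac{(v-1)^2}2=\int_1^\infty(v-\alpha)^+d\alpha .$$
By convexity, $m$ is a nonnegative mixture of the functions $(v-\alpha)^+$. So (10) follows.

### B. Proof of (11) for $1\le\alpha\le2$

Drop the subscript, and suppose that $3\alpha-\mu-1.15\ge BT+Q(\alpha)$ with $B,Q>0$. By the Cauchy–Schwarz inequality,
$$(BT+Q)\left(\frac{0.85}T+m\right)\ge\left(\sqrt{0.85B}+\sqrt{Qm}\right)^2 .$$
So (11) holds whenever $Qm\ge(1-\sqrt{0.85B})^2$.

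Each row below gives such a bound from the stated combination of conditions. In each row, $Qm$ is concave in $\alpha$, so it suffices to check the two endpoints.

| Range of $\alpha$ | Combination | $B$ | $Q(\alpha)$ | $Qm$ at both endpoints | $(1-\sqrt{0.85B})^2$ |
|---|---|---|---|---|---|
| $[1,1.45]$ | $1.2$(C3) $+\,0.47$(C6) | $0.6$ | $0.13\alpha+0.473$ | $>0.084$ | $<0.082$ |
| $[1.45,1.6]$ | $1.6$(C2, $\theta=\frac12$) $+\,0.4$(C6) | $0.6$ | $\alpha-0.79$ | $>0.084$ | $<0.082$ |
| $[1.6,2]$ | $2.1$(C2, $\theta=\frac{10}{21}$) | $0.81$ | $0.9\alpha-1.15$ | $>0.0292$ | $<0.0290$ |

### C. Proof of (11) for $\alpha\ge2$

Let $\hat\mu=\mu/\alpha\le1$ and $\hat T=T/\alpha$. The function
$$\Phi(u)=\frac1{3-\hat\mu-1.15u}-\frac{0.85}{\hat T}$$
is convex and increasing on $[0,\frac12]$.

The last row of the table uses only (C2), which is homogeneous. It therefore applies to the triple $(\alpha,\mu,T)=(2,2\hat\mu,2\hat T)$, and gives $\Phi(\frac12)\le2m(2)=0.09$.

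Next, (C2) with $\theta=1/2.724$ gives $2.724-\hat\mu\ge1.178\,\hat T\ge\hat T/0.85$. Hence $\Phi(0.24)\le0$.

By convexity and monotonicity, $\Phi(u)\le\frac9{26}(u-0.24)^+$ on $[0,\frac12]$. Setting $u=1/\alpha$ and dividing by $\alpha$ gives (11). ∎
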